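# A One-Inequality Analysis of Gradient Descent for PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Li (NeurIPS 2021) showed that Riemannian gradient descent approximates the largest eigenvalue of any real symmetric $n\times n$ matrix in $O(\frac{1}{\max\{\Delta,\epsilon\}}\log\frac n\epsilon)$ iterations, where $\Delta$ is the relative gap and $\epsilon$ the accuracy. They prove the two regimes separately, and the gap-independent proof is long. We derive both from one elementary inequality. The squared eigen-coordinates of the iterate form a probability distribution, and an exponential moment of this distribution stays bounded. Markov's inequality then gives the gap-dependent rate, and Jensen's inequality gives the gap-independent rate. The latter improves from $O(\frac1\epsilon\log\frac n\epsilon)$ to $O(\frac1\epsilon\log n)$. We also prove that both rates are tight in the worst case.

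## 1 Introduction

The leading eigenvectors of a real symmetric matrix $\mathbf A\in\mathbb R^{n\times n}$ are the solutions of

$$\min_{\|\mathbf x\|_2=1} f(\mathbf x)=-\tfrac12\,\mathbf x^\top\mathbf A\mathbf x. \tag{1}$$

Riemannian gradient descent (RGD) for Problem (1) is the deterministic form of Krasulina's method for PCA. It resembles the power iteration, except that the matrix applied at each step depends on the current iterate.

Xu and Li [1] established two rates for RGD with a constant step-size and a random start. Their Theorem 1 gives $\Theta(\frac1\Delta\log\frac n\epsilon)$ iterations for the angle to the leading eigenspace. Their Theorem 2 gives $O(\frac1\epsilon\log\frac n\epsilon)$ iterations for the objective, whatever the gap. Together these yield their main result, the rate $O(\frac{1}{\max\{\Delta,\epsilon\}}\log\frac n\epsilon)$.

Most of the work lies in the second theorem. Its proof establishes a descent lemma and deduces that a separation between the eigenvalues of the first iteration matrix persists at all later steps. It then distinguishes two cases, builds a polynomial for each, and applies a Frobenius-norm low-rank approximation inequality from [4] to both. The second case also splits the spectrum and the iterate into two parts.

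Our goal is to remove all of these steps. For step-size $\eta$ and eigenpairs $(\lambda_i,\mathbf v_i)$, a few lines of calculation show that

$$\sum_{i=1}^n(\mathbf v_i^\top\mathbf x_T)^2\,e^{T\eta(\lambda_1-\lambda_i)}\le\frac1{(\mathbf v_1^\top\mathbf x_0)^2}.$$

The left side is an exponential moment of a probability distribution. The angular error is a tail probability of that distribution and the objective error is its mean, so each rate follows in one more line. The contributions are:

- We give one self-contained proof of both rates, for every real symmetric matrix and the whole range of step-sizes in the two theorems of [1].
- We remove the $\log\frac1\epsilon$ from the gap-independent rate.
- We prove matching lower bounds, including the dependence on $n$, and make precise the sense in which the rates are tight.

## 2 Related Work

For RGD on Problem (1), Xu, Cao and Gao [2] obtained a global rate quadratic in $1/\Delta$. Ding, Zhou and Cheng [3] made it linear for positive definite matrices and gave tight instances. Xu and Li [1] covered all symmetric matrices, and theirs is the only gap-independent proof for this iteration that we know of.

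Later work mainly concerns other step rules. Alimisis and Vandereycken [5] obtain rates with and without a gap for steps along geodesics, using a weak form of convexity. Wang, Zarifis and Diakonikolas [6] obtain gap-dependent rates for diminishing steps. Lu, Diakonikolas and Wang [7] study large and adaptive steps. Their appendix, whose proofs we have not compared with ours, also treats constant steps up to $2/(\lambda_1-\lambda_n)$.

For the power iteration, the gap-independent rate $O(\frac1\epsilon\log n)$ goes back to Kuczyński and Woźniakowski [9]. The familiar short argument cuts the spectrum at a threshold and bounds the two parts separately; see, e.g., [10, Theorem A.1]. Such a cut could also be applied to Eq. (4) below, but it takes more steps than Jensen's inequality and retains the $\log\frac1\epsilon$. Closest in spirit to our proof is that of Hajłasz, Musco, Weare and Webber [11, Proposition 3], who apply Hölder's inequality to two consecutive spectral moments. The Rayleigh quotient is the ratio of those moments when the same matrix is applied at every step, which is not so for RGD. Table 1 compares these proofs.

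Table 1: Gap-independent analyses, with rates stated for a random start.

| | Method | Rate | Ingredients |
|---|---|---|---|
| [10] | Power iteration | $O(\frac1\epsilon\log\frac n\epsilon)$ | coordinate ratios, spectral cut |
| [11] | Power iteration | $O(\frac1\epsilon\log n)$ | moment ratio, Hölder |
| [1] | RGD | $O(\frac1\epsilon\log\frac n\epsilon)$ | descent lemma, two cases, two polynomials, low-rank approximation, spectral cut |
| This work | RGD | $O(\frac1\epsilon\log n)$ | coordinate ratios, Jensen |

Several of our ingredients are borrowed. Viewing squared eigen-coordinates as probabilities dates back to Akaike [8] and is central to [7]. Tracking coordinate ratios is classical, and [1] does it for RGD in the proof of its Theorem 1. Our lower bound follows that proof, with a whole eigenspace in place of one eigenvector. The step we add is to keep each coordinate's own decay rate and sum the resulting bounds into an exponential moment.

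## 3 Notions and Notations

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\mathbf A$, with orthonormal eigenvectors $\mathbf v_1,\dots,\mathbf v_n$. We assume $L=\lambda_1-\lambda_n>0$, since otherwise every unit vector is optimal. Let $p$ and $m$ be the multiplicities of $\lambda_1$ and $\lambda_{p+1}$. The relative gap is $\Delta=(\lambda_1-\lambda_{p+1})/L$.

RGD with step-size $0<\eta\le1/L$ is the iteration

$$\mathbf x_{t+1}=\frac{\mathbf y_t}{\|\mathbf y_t\|_2},\qquad \mathbf y_t=\mathbf x_t+\eta(\mathbf I-\mathbf x_t\mathbf x_t^\top)\mathbf A\mathbf x_t. \tag{2}$$

It is well defined because $\mathbf x_t^\top\mathbf y_t=1$. The start is $\mathbf x_0=\widehat{\mathbf x}_0/\|\widehat{\mathbf x}_0\|_2$, where $\widehat{\mathbf x}_0$ is a standard Gaussian vector. Throughout, $\delta\in(0,1)$ is a failure probability.

Put

$$w_t(i)=(\mathbf v_i^\top\mathbf x_t)^2,\qquad b_i=\eta(\lambda_1-\lambda_i)\in[0,1],\qquad \gamma=b_{p+1}=\eta L\Delta.$$

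Each $w_t$ is a probability distribution on $\{1,\dots,n\}$, and we write $w_t(J)=\sum_{i\in J}w_t(i)$. Almost surely $w_0(1)>0$. If $\theta_t$ is the angle between $\mathbf x_t$ and the leading eigenspace, the two errors of interest are

$$\sin^2\theta_t=\sum_{i>p}w_t(i),\qquad r_t:=\eta(\lambda_1-\mathbf x_t^\top\mathbf A\mathbf x_t)=\sum_{i=1}^n w_t(i)\,b_i\in[0,1]. \tag{3}$$

## 4 Gap-Dependent Analysis

We begin with the angle. Note that $\gamma=\Theta(\Delta)$ when $\eta=\Theta(1/L)$.

**Theorem 1** *Let $0<\epsilon<1$. Each of the following holds with probability at least $1-\delta$.*

*(a) $\sin^2\theta_T<\epsilon$ for all $T\ge\frac1\gamma\log\frac{3n}{\delta^2\epsilon}$.*

*(b) If $\gamma<1$ and $\epsilon\le\frac12$, then $\sin^2\theta_T\ge\epsilon$ for all $T\le\frac{1-\gamma}{2\gamma}\log\frac{\delta^2m}{6p\epsilon}$.*

**Proof** By Eq. (2), $\mathbf v_i^\top\mathbf y_t=(1+r_t-b_i)\,\mathbf v_i^\top\mathbf x_t$. Dividing by the first coordinate, for which $b_1=0$, cancels the normalization and gives

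$$\frac{w_T(i)}{w_T(1)}=\frac{w_0(i)}{w_0(1)}\prod_{t=0}^{T-1}\Big(1-\frac{b_i}{1+r_t}\Big)^2\le\frac{w_0(i)}{w_0(1)}\,e^{-Tb_i}. \tag{4}$$

The inequality holds because $b_i,r_t\in[0,1]$, so that $0\le1-\frac{b_i}{1+r_t}\le1-\frac{b_i}2\le e^{-b_i/2}$. Multiply Eq. (4) by $e^{Tb_i}$, sum over $i$, and use $w_T(1)\le1$:

$$\boxed{\ \sum_{i=1}^n w_T(i)\,e^{Tb_i}\le\frac1{w_0(1)}.\ } \tag{5}$$

The random start enters through a standard Gaussian estimate, proved below.

**Lemma 1** *For fixed disjoint nonempty index sets $J$ and $K$, we have $\frac{w_0(J)}{w_0(K)}>\frac{\delta^2|J|}{3|K|}$ with probability at least $1-\delta$.*

Taking $J=\{1\}$ and $K=\{2,\dots,n\}$ shows that, with probability at least $1-\delta$,

$$\frac1{w_0(1)}<1+\frac{3(n-1)}{\delta^2}<\frac{3n}{\delta^2}. \tag{6}$$

(a) Since $b_i\ge\gamma$ for $i>p$, Markov's inequality and Eqs. (5)–(6) give

$$\sin^2\theta_T\le e^{-\gamma T}\sum_{i=1}^n w_T(i)\,e^{Tb_i}<\frac{3n}{\delta^2}\,e^{-\gamma T}\le\epsilon.$$

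(b) Let $J=\{i:b_i=\gamma\}$ and $K=\{i:b_i=0\}$, which have sizes $m$ and $p$. Sum the equality in Eq. (4) over $J$ and over $K$, and divide. Using $r_t\ge0$, then Lemma 1 and $1-\gamma\ge e^{-\gamma/(1-\gamma)}$, we get

$$\tan^2\theta_T\ge\frac{w_T(J)}{w_T(K)}\ge\frac{w_0(J)}{w_0(K)}(1-\gamma)^{2T}\ge\frac{\delta^2m}{3p}\,e^{-2\gamma T/(1-\gamma)}\ge2\epsilon.$$

Hence $\sin^2\theta_T\ge\frac{2\epsilon}{1+2\epsilon}\ge\epsilon$. $\qquad\square$

**Proof of Lemma 1** The numbers $g_i=\mathbf v_i^\top\widehat{\mathbf x}_0$ are independent standard Gaussians, so $\mathbb E\,e^{-ag_i^2/2}=(1+a)^{-1/2}$ for $a\ge0$. Let $X$ and $Y$ be the averages of $g_i^2$ over $J$ and $K$, and let $k=|J|$. For $s>0$, the Markov and Bernoulli inequalities give

$$\Pr(X\le s)\le e^{1/2}\,\mathbb E\,e^{-X/(2s)}=e^{1/2}\Big(1+\frac1{ks}\Big)^{-k/2}\le\sqrt{3s}.$$

Since $X$ and $Y$ are independent and $\mathbb EY=1$, it follows that $\Pr(X\le\delta^2Y/3)\le\delta\,\mathbb E\sqrt Y\le\delta$. Finally, $\frac{w_0(J)}{w_0(K)}=\frac{|J|X}{|K|Y}$. $\qquad\square$

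**Remark 1** Theorem 1 gives the rate $\Theta(\frac1\Delta\log\frac n\epsilon)$ of [1, Theorem 1]. Let $\eta=\Theta(1/L)$ and take $\delta=(\epsilon/n)^{1/8}$, which tends to $0$ as $n/\epsilon\to\infty$. Part (a) is then $O(\frac1\Delta\log\frac n\epsilon)$ for every matrix. For $\gamma$ bounded away from $1$, part (b) is $\Omega(\frac1\Delta\log\frac n\epsilon)$ whenever $\frac m{p\epsilon}\ge(\frac n\epsilon)^{1/3}$. This condition holds for every matrix when $\epsilon\le n^{-2}$. It also holds for every $\epsilon\le\frac12$ and $n\ge3$ on the spectrum

$$(1,\ 1-\Delta,\ \dots,\ 1-\Delta,\ 0), \tag{7}$$

where $p=1$ and $m=n-2$.

**Remark 2** The $\Theta$ in [1] cannot be read as a lower bound for every matrix and every accuracy at once. The bound actually derived there is $\frac{1-\gamma}{2\gamma}\log\frac{w_0(p+1)}{2\epsilon\cos^2\theta_0}$. It has the same factor $1-\gamma$ as ours, and for fixed $p$ it does not grow with $n$. Two examples show that qualifications like those in Remark 1 are necessary.

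- Take the spectrum $(1,1-\Delta,0,\dots,0)$ and $\eta=1$. Eq. (4) and Lemma 1 give $\sin^2\theta_T\le3\delta^{-2}(e^{-\Delta T}+ne^{-T})$ with probability at least $1-2\delta$. For $\Delta=1/\log n$ and fixed $\epsilon,\delta$, convergence takes $O(\log n)$ steps, not order $\log^2n$.
- If $\gamma=1$, then $r_t=\sin^2\theta_t$ and $\tan\theta_{t+1}=\frac{r_t}{1+r_t}\tan\theta_t\le\tan^3\theta_t$. Convergence is then eventually cubic.

## 5 Gap-Independent Analysis

Eq. (5) makes no reference to the gap, so it also controls the objective when $\Delta$ is arbitrarily small.

**Theorem 2** *For every $T\ge1$,*

$$\lambda_1-\mathbf x_T^\top\mathbf A\mathbf x_T\le\frac1{\eta T}\log\frac1{w_0(1)}.$$

*In particular, with probability at least $1-\delta$, we have $\lambda_1-\mathbf x_T^\top\mathbf A\mathbf x_T<\epsilon$ for all $\epsilon>0$ and all $T\ge\frac1{\eta\epsilon}\log\frac{3n}{\delta^2}$.*

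**Proof** By Eq. (3), Jensen's inequality and Eq. (5),

$$e^{Tr_T}=\exp\Big(\sum_{i=1}^n w_T(i)\,Tb_i\Big)\le\sum_{i=1}^n w_T(i)\,e^{Tb_i}\le\frac1{w_0(1)}.$$

Take logarithms, and apply Eq. (6) for the second claim. $\qquad\square$

This contains [1, Theorem 2], whose $O$-notation treats $\eta$ as a constant. Written out, the iteration count proved there is $\lceil\frac2{\eta\epsilon}\log\frac{2n}{\eta\epsilon\,w_0(1)}\rceil+1$, whereas any $T>\frac1{\eta\epsilon}\log\frac1{w_0(1)}$ suffices here. The combined rate now follows.

**Corollary 3** *Let $0<\epsilon<1$. With probability at least $1-\delta$, we have $\lambda_1-\mathbf x_T^\top\mathbf A\mathbf x_T<\epsilon L$ for all*

$$T\ge\frac1{\eta L}\cdot\frac1{\max\{\Delta,\epsilon\}}\log\frac{3n}{\delta^2\epsilon}.$$

**Proof** Eq. (3) gives $\lambda_1-\mathbf x_T^\top\mathbf A\mathbf x_T\le L\sin^2\theta_T$. Apply Theorem 1(a), or Theorem 2 with accuracy $\epsilon L$, whichever needs fewer iterations. $\qquad\square$

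For $\eta=\Theta(1/L)$ this is the rate $O(\frac1{\max\{\Delta,\epsilon\}}\log\frac n\epsilon)$ of [1], where the scale $L$ is absorbed by rescaling $\epsilon$.

**Remark 3** The rates for the objective are tight as well. Let $\eta=\Theta(1/L)$, fix $\delta$, and suppose that $\Delta\ge2\epsilon$ and that $\gamma$ is bounded away from $1$. Eq. (3) gives $\lambda_1-\mathbf x_T^\top\mathbf A\mathbf x_T\ge L\Delta\sin^2\theta_T$. By Theorem 1(b) with accuracy $\epsilon/\Delta$, with probability at least $1-\delta$ the error is at least $\epsilon L$ for all

$$T\le\frac{1-\gamma}{2\gamma}\log\frac{\delta^2m\Delta}{6p\epsilon}.$$

On the spectrum (7) this is $\Omega(\frac1\Delta\log\frac{n\Delta}\epsilon)$ as $n\Delta/\epsilon\to\infty$. For a gap well above the accuracy, say $\Delta\ge\sqrt\epsilon$, we recover the bound $\Omega(\frac1\Delta\log\frac n\epsilon)$ of [1, Remark 2]. For $\Delta=2\epsilon$ we get $\Omega(\frac1\epsilon\log n)$, so Theorem 2 is optimal for RGD up to a constant factor.

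## 6 Projection Versus Search

Eq. (5) used only one property of the method: each step multiplies the ratio of the $i$-th coordinate to the first by a number in $[0,1-\frac{b_i}2]$. This is why the dependence of the RGD matrix on the iterate causes no difficulty. Table 2 shows that the two other methods discussed in [1], projected gradient descent (PGD) and the power iteration (PI), share this property.

Table 2: One-step multipliers, with $b_i=\eta(\lambda_1-\lambda_i)$.

| | $\mathbf y_t$ | Condition | Multiplier |
|---|---|---|---|
| RGD | Eq. (2) | $0<\eta\le1/L$ | $1-\frac{b_i}{1+r_t}$ |
| PGD | $(\mathbf I+\eta\mathbf A)\mathbf x_t$ | $0<\eta\le1/\lVert\mathbf A\rVert_2$ | $\frac{1+\eta\lambda_i}{1+\eta\lambda_1}=1-\frac{b_i}{1+\eta\lambda_1}$ |
| PI | $\mathbf A\mathbf x_t$ | $\mathbf A\succeq0$, with $\eta:=2/\lambda_1$ | $\frac{\lambda_i}{\lambda_1}=1-\frac{b_i}2$ |

For PGD, the property follows from $1+\eta\lambda_i\ge0$ and $0<1+\eta\lambda_1\le2$. Hence Theorem 1(a) and Theorem 2 hold for all three methods with the same proofs. For PI the resulting relative error is $\frac1{2T}\log\frac1{w_0(1)}$, slightly weaker than the bound in [11], which has $2T+1$ in place of $2T$.

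## 7 Conclusions

The gap-dependent and gap-independent rates of Xu and Li are the tail bound and the mean bound implied by the single estimate (5). Proving that estimate requires only the update rule in the eigenbasis and the inequality $1-u\le e^{-u}$, and it yields the optimal gap-independent rate for the method. The argument relies on each step acting diagonally in the eigenbasis of $\mathbf A$, so it does not address the block iteration raised as future work in [1].
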